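# A short proof of strong polynomiality for continuous maximum capacity path interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous maximum capacity path interdiction problem, an interdictor with linear costs and a fixed budget lowers arc capacities so that the widest path between two nodes becomes as narrow as possible. Tayyebi, Mitra, and Sefair solve this problem by a binary search followed by discrete Newton steps. They obtain a bound of $O(m^2\log^2 m)$ steps on a directed network with $m$ arcs by invoking Radzik's theorem on fractional combinatorial optimization. We give a short proof that the same algorithm is correct and takes at most $2m^2$ Newton steps, for all nonnegative data and any choice of minimum cuts. The proof combines a telescoping sum with the max-flow min-cut theorem. It needs no rate of convergence and no lemma on subset sums.

*Keywords:* Networks; Maximum capacity path; Network interdiction; Newton's method; Strongly polynomial algorithms

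## 1. Introduction

The capacity of a path is the smallest capacity of an arc on it. Paths of maximum capacity arise, for example, when a message must be routed with a guaranteed bandwidth. In the *continuous maximum capacity path interdiction problem* (CMCPIP), an interdictor first spends a budget on lowering arc capacities, at a given price per unit on each arc. A user then chooses a path of maximum remaining capacity, which the interdictor wants to be small.

Tayyebi, Mitra, and Sefair (2022) introduced the problem and gave a two-phase algorithm for it. Their main result (Theorem 4 and Remark 1 of their paper) is that the algorithm finds an optimal solution in time $O(m^2\log^2 m\cdot\Lambda(n,m))$. Here $\Lambda(n,m)$ is the time needed to find a minimum cut in a network with $n$ nodes and $m$ arcs. The iteration bound behind this estimate is imported from Radzik (2013).

We prove the result from the max-flow min-cut theorem alone, with the bound $O(m^2\Lambda(n,m))$. The idea is to price all the cuts that the algorithm visits at one and the same iterate. Suppose that the cheapest cut at that iterate leaves an amount $h>0$ of the budget unspent. The costs of the earlier cuts are then spaced at least $h$ apart, whereas the later cuts all cost less than $h$ above the minimum. The cut found $m$ steps earlier therefore contains an arc whose residual capacity is too large for any later cut. Thus every $m$ steps rule out one arc in one direction.

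Section 2 discusses earlier analyses, and Section 3 defines the problem. Section 4 gives two preliminary facts, and Section 5 states the algorithm and proves the main theorem. Section 6 treats the associated zero-sum game. Section 7 concludes.

## 2. Literature review

Mohammadi and Tayyebi (2019) studied maximum capacity path interdiction with fixed costs. The continuous model, its reduction to minimum cuts, and the algorithm analyzed below are due to Tayyebi et al. (2022). The second phase of that algorithm is the discrete Newton method of Dinkelbach (1967). Three lines of work on this method are relevant.

- **General 0–1 problems.** Radzik (1992, 2013) shows that successive function values $h_k$ and slopes $a_k$ satisfy $h_{k+1}/h_k+a_{k+1}/a_k\le1$, so that $h_ka_k$ decreases geometrically. A lemma of Goemans on geometrically decreasing signed subset sums then leads to $O(m^2\log^2m)$ iterations. Wang, Yang, and Zhang (2006) improved this to $O(m^2\log m)$. Dadush, Koh, Natura, and Végh (2023) gave a simpler analysis and an $O(m\log m)$ bound for a modified method with look-ahead steps. Their proof also uses Goemans' lemma.

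- **Cut problems.** The closest work to ours is Radzik's (1992, 1993) treatment of the maximum mean-weight cut problem, of which the second phase is an instance. He combines the geometric decrease with flow arguments showing that arcs drop out of all later cuts, and he obtains $O(m)$ iterations. That bound is sharper than ours. The idea of using a maximum flow to discard arcs is taken from his work, and it is a form of the variable fixing of Tardos (1985).

- **Submodular problems.** Goemans, Gupta, and Jaillet (2017) bound the number of Newton steps for submodular line search by means of chains of ring families. For quickest transshipments, Schlöter, Skutella, and Tran (2022) and Kamiyama (2026) use enlarged Newton steps. In Kamiyama's analysis, each successful enlarged step discards a source–sink pair, and the remaining steps are counted with Goemans' lemma.

Our contribution is the additive estimate (4) below. It makes the elimination of arcs work for the unmodified method, without the inequality on $h_k$ and $a_k$, without geometric decrease, and without distinguishing types of iterations. We have not found this argument in the literature.

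## 3. Problem definition and formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs. Let $s\ne t$ be nodes joined by at least one $st$-path, since otherwise there is nothing to interdict. Each arc $e$ has a capacity $c_e\ge0$ and a unit interdiction cost $w_e\ge0$, and the budget is $W\ge0$. The data may be arbitrary nonnegative reals, and arithmetic is exact.

A vector $\mathbf d\in\mathbb R^A$ is *feasible* if $0\le d_e\le c_e$ for every arc and $\sum_e w_ed_e\le W$. CMCPIP asks for a feasible vector that minimizes

$$
\operatorname{val}(\mathbf d)=\max_{P}\ \min_{e\in P}\,(c_e-d_e),
$$

where $P$ ranges over the $st$-paths.

A *cut* $C$ is given by a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Its *forward* arcs $C^+$ are those leaving $S$, and its *backward* arcs $C^-$ are those entering $S$. Every $st$-path contains a forward arc of every cut.

**Definition 1.** For a *level* $z\ge0$, let

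$$
u_z(e)=w_e\max\{c_e-z,0\},\qquad u_z(C)=\sum_{e\in C^+}u_z(e),\qquad F(z)=\min_C u_z(C).
$$

A cut attaining $F(z)$ is a *minimum cut at level $z$*. Let $\mathbf d^{(C,z)}$ be the vector equal to $\max\{c_e-z,0\}$ on $C^+$ and to zero elsewhere.

Thus $u_z(C)$ is the cost of $\mathbf d^{(C,z)}$, which lowers every forward arc of $C$ to capacity at most $z$. Both $u_z(C)$ and $F(z)$ are nonincreasing in $z$.

## 4. Problem properties

The first lemma is the reduction to cuts of Tayyebi et al. (2022). We include a proof.

**Lemma 1.** *Let $z\ge0$.*

1. *If $u_z(C)\le W$, then $\mathbf d^{(C,z)}$ is feasible and has value at most $z$.*
2. *If some feasible $\mathbf d$ has value at most $z$, then $F(z)\le W$.*

**Proof.** The first part holds because every $st$-path meets $C^+$. For the second, let $S$ be the set of nodes reachable from $s$ along arcs with $c_e-d_e>z$. Since $\operatorname{val}(\mathbf d)\le z$, we have $t\notin S$, so $S$ defines a cut $C$. Every $e\in C^+$ satisfies $d_e\ge\max\{c_e-z,0\}$. Hence $u_z(C)\le\sum_e w_ed_e\le W$. □

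The only result we quote is the max-flow min-cut theorem (Ford & Fulkerson, 1956): for nonnegative arc capacities, there is a feasible $st$-flow whose value equals the minimum capacity of a cut.

**Lemma 2.** *For each $z\ge0$ there are numbers $r_e^+,r_e^-\ge0$, $e\in A$, such that every cut $C$ satisfies*

$$
u_z(C)-F(z)=\sum_{e\in C^+}r_e^+ +\sum_{e\in C^-}r_e^-. \tag{1}
$$

**Proof.** Let $\mathbf x$ be a maximum flow for the capacities $u_z(e)$. Its value $F(z)$ equals its net flow $\sum_{e\in C^+}x_e-\sum_{e\in C^-}x_e$ across any cut $C$. Take the residual capacities $r_e^+=u_z(e)-x_e$ and $r_e^-=x_e$. □

## 5. Polynomial-time solution algorithm

We restate the algorithm of Tayyebi et al. (2022) in the present notation.

> **Algorithm 1.**
>
> **Phase I**
>
> 1. Find a minimum cut $C$ at level $0$. If $F(0)\le W$, return $\mathbf d^{(C,0)}$ and $0$.
> 2. Sort the distinct values in $\{0\}\cup\{c_e:e\in A\}$. By binary search, find consecutive values $\alpha<\beta$ with $F(\alpha)>W\ge F(\beta)$.
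>
> **Phase II**
>
> 3. Set $k=1$ and $z_1=\beta$. Find a minimum cut $C_1$ at level $z_1$.
> 4. While $F(z_k)\ne W$, set
> $$
> z_{k+1}=\frac{\sum_{e\in C_k^+,\ c_e\ge\beta}w_ec_e-W}{\sum_{e\in C_k^+,\ c_e\ge\beta}w_e}, \tag{2}
> $$
> find a minimum cut $C_{k+1}$ at level $z_{k+1}$, and increase $k$ by one.
> 5. Return $\mathbf d^{(C_k,z_k)}$ and $z_k$.

The pair $\alpha,\beta$ exists and is unique, because $F$ is nonincreasing and $F(0)>W\ge0=F(\max_e c_e)$. The original pseudocode truncates the sorted list at the capacity of a widest path. Since $F$ already vanishes there, this gives the same pair. It also takes $C_1$ from the binary search. We compute $C_1$ explicitly, which covers the case where $\beta$ is the last value in the list.

No capacity lies strictly between $\alpha$ and $\beta$. Therefore, for every cut $C$,

$$
u_z(C)=\sum_{e\in C^+,\ c_e\ge\beta}w_e(c_e-z)\qquad(\alpha\le z\le\beta). \tag{3}
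$$

In particular, every cut cost is affine on $[\alpha,\beta]$, and (2) solves the equation $u_z(C_k)=W$. Write $h_k=W-F(z_k)$ for the unspent budget at the $k$-th iterate.

**Lemma 3.** *The iterates of Phase II are well defined and satisfy*

$$
\beta=z_1>z_2>\dots>\alpha,\qquad h_1\ge h_2\ge\dots\ge0,\qquad u_{z_{k+1}}(C_k)=W.
$$

*If $h_k=0$, then $\mathbf d^{(C_k,z_k)}$ is optimal and has value $z_k$.*

**Proof.** Suppose that $z_k\in(\alpha,\beta]$ and $h_k\ge0$, as is true for $k=1$.

If $h_k>0$, the affine function $u_z(C_k)$ is above $W$ at $\alpha$ and below $W$ at $z_k$. So the denominator in (2) is nonzero, $z_{k+1}\in(\alpha,z_k)$, and $u_{z_{k+1}}(C_k)=W$. Then $F(z_k)\le F(z_{k+1})\le W$, that is, $h_k\ge h_{k+1}\ge0$.

If $h_k=0$, every cut costs more than $W$ at $\alpha$ and at least $W$ at $z_k$. By (3), it costs more than $W$ on $[\alpha,z_k)$, and by monotonicity also on $[0,\alpha]$. By Lemma 1, no feasible vector has value below $z_k$, and $\mathbf d^{(C_k,z_k)}$ attains $z_k$. □

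It remains to count the iterations. A *signed arc* is a pair $(e,\sigma)$ with $e\in A$ and $\sigma\in\{+,-\}$. A cut $C$ *uses* $(e,\sigma)$ if $e\in C^\sigma$. There are $2m$ signed arcs, and each cut uses at least one and at most $m$ of them.

**Lemma 4.** *Suppose that $h_N>0$ and $1\le k\le N-m$. Then $C_k$ uses a signed arc that none of $C_{k+m},\dots,C_N$ uses.*

**Proof.** Put $\ell=k+m$. By Lemma 3, $h_1,\dots,h_N$ are positive. We price all cuts at level $z_\ell$.

For $k\le i<\ell$, consider the affine function $g(z)=u_z(C_i)-u_z(C_{i+1})$ on $[\alpha,\beta]$. Since $C_i$ is a minimum cut at level $z_i$, we have $g(z_i)\le0$. At the smaller level $z_{i+1}$ we have $g(z_{i+1})=W-F(z_{i+1})=h_{i+1}>0$. Hence $g$ is decreasing, and $z_\ell\le z_{i+1}$ gives

$$
u_{z_\ell}(C_i)-u_{z_\ell}(C_{i+1})\ \ge\ h_{i+1}\ \ge\ h_\ell .
$$

Adding these $m$ inequalities yields

$$
u_{z_\ell}(C_k)-F(z_\ell)\ \ge\ m\,h_\ell. \tag{4}
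$$

For $\ell\le j\le N$, on the other hand, $z_j\le z_\ell$ gives $u_{z_\ell}(C_j)\le u_{z_j}(C_j)<W$. Hence

$$
u_{z_\ell}(C_j)-F(z_\ell)\ <\ h_\ell. \tag{5}
$$

Apply Lemma 2 at level $z_\ell$. The sum (1) for $C_k$ has at most $m$ terms, so by (4) the cut $C_k$ uses a signed arc $(e,\sigma)$ with $r_e^\sigma\ge h_\ell$. All terms in (1) are nonnegative, so by (5) no $C_j$ with $\ell\le j\le N$ uses it. □

**Theorem 1.** *On every instance of CMCPIP as defined in Section 3, and for any choice of minimum cuts, Algorithm 1 returns an optimal solution and its value after at most $2m^2$ iterations of Line 4. It performs at most $2m^2+\lceil\log_2m\rceil+2$ minimum cut computations and runs in time $O(m^2\Lambda(n,m))$.*

**Proof.** If the algorithm stops in Line 1, its output is optimal by Lemma 1, because values are nonnegative. If it stops in Line 5, its output is optimal by Lemma 3.

Suppose that Line 4 performs $N=2m^2+1$ iterations, so that $h_N>0$. Apply Lemma 4 to the $2m$ indices

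$$
k=1,\ m+1,\ 2m+1,\ \dots,\ (2m-1)m+1.
$$

The signed arc obtained for one index is not used by the cut at any later index in this list, nor by $C_N$. We thus obtain $2m$ distinct signed arcs, none of which is used by $C_N$. So $C_N$ uses no signed arc at all, which is impossible.

Lines 1 and 3 compute one minimum cut each, and the binary search computes at most $\lceil\log_2m\rceil$. The remaining work is one sort and $O(m)$ operations per minimum cut. Since $\Lambda(n,m)=\Omega(m)$, the time bound follows. □

**Remark 1.** Formula (2) involves only the input data and a cut. For rational data, all iterates and all weights $u_{z_k}(e)$ therefore have polynomial encoding length. With a strongly polynomial minimum cut routine, Algorithm 1 is thus strongly polynomial. The flow in Lemma 2 is needed only for the analysis.

**Example 1.** Let $G$ be a path with three arcs $e_1,e_2,e_3$, whose pairs $(c_e,w_e)$ are $(10,12)$, $(11,3)$, and $(16,1)$. Let $W=12$. Phase I gives $\alpha=0$ and $\beta=10$. Table 1 shows Phase II, which ends with the optimal value $4$. In the row $k=3$, the first three cuts cost $36$, $12$, and $9$. Consecutive costs differ by at least $h_3=3$, as in the proof of Lemma 4.

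**Table 1.** Phase II on Example 1.

| $k$ | $z_k$ | $u_{z_k}(e_1)$ | $u_{z_k}(e_2)$ | $u_{z_k}(e_3)$ | $C_k^+$ | $h_k$ |
|---|---|---|---|---|---|---|
| 1 | 10 | 0 | 3 | 6 | $\{e_1\}$ | 12 |
| 2 | 9 | 12 | 6 | 7 | $\{e_2\}$ | 6 |
| 3 | 7 | 36 | 12 | 9 | $\{e_3\}$ | 3 |
| 4 | 4 | 72 | 21 | 12 | $\{e_3\}$ | 0 |

## 6. A reduction to a zero-sum game

Tayyebi et al. (2022, Theorem 6) also show that an associated zero-sum game has a pure Nash equilibrium. For completeness we prove this too, using their strategies.

The user picks an $st$-path $P$, whose original capacity we denote by $c(P)$. The interdictor picks a cut $C$ and applies $\mathbf d^{(C,z^C)}$, where $z^C=\min\{z\ge0:u_z(C)\le W\}$. The user receives the remaining capacity of $P$. Since $P$ meets $C^+$, this payoff equals $\min\{c(P),z^C\}$.

**Theorem 2.** *Let the players choose from any nonempty families of $st$-paths and cuts, respectively. Within these families, let $P^*$ maximize $c(P)$ and let $C^*$ minimize $z^C$. Then $(P^*,C^*)$ is a pure Nash equilibrium.*

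**Proof.** For all available $P$ and $C$,

$$
\min\{c(P),z^{C^*}\}\le\min\{c(P^*),z^{C^*}\}\le\min\{c(P^*),z^C\}.\qquad\square
$$

The game of Tayyebi et al. is the case in which all paths are available and the cuts are those that can be lowered to level $\max_P c(P)$ within the budget.

## 7. Final remarks

We have shown that the two-phase algorithm for CMCPIP is correct and needs at most $2m^2$ Newton steps. The count rests on two inequalities, (4) and (5), which follow directly from the update rule, and on the residual capacities of a maximum flow.

The argument is specific to cuts, because it uses the nonnegative decomposition (1). It does not reprove Radzik's theorem for general 0–1 problems, and it does not reach his linear bound for mean-weight cuts. Whether that linear bound has an equally short proof is a natural question for further work.
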